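# On the Benefits of Randomness in Approximate Symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, data augmentation and feature averaging replace an average over a group by an average over $k$ transformations, or views. The views may be shared by all training examples or drawn afresh for each one. We determine how much this choice matters for generalization. Exact averaging removes the symmetrization gap from Catoni's PAC-Bayes bound. For an arbitrary averaging scheme, we characterize exactly the smallest fraction $\eta$ of the gap that must remain. For shared views, $\eta<1$ if and only if the views have a spectral gap. The best $k$ shared rotations of three-dimensional space give $\eta=\beta/(\log k+\log\log k+O_\beta(1))$, where $\beta$ is the inverse temperature of the bound. With $H$ nats of fresh randomness per example and $\beta\le1$, the optimum is, up to absolute constants,

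$$\frac1k+\frac{\beta}{H+\log(2+\beta k)}.$$

Both lower bounds hold on every infinite compact metrizable group. We obtain a matching law for permutations, and show that for planar rotations no finite amount of randomness suffices.

## 1 Introduction

When a learning problem is invariant under a group, averaging over that group improves generalization. Lyle et al. (2020) measured the improvement by the *symmetrization gap*, the part of the KL term in a PAC-Bayes bound that disappears under exact averaging. Most groups of interest are too large for exact averaging, so a few transformations are used instead.

These can be chosen in two ways. For data augmentation, Lyle et al. draw transformations independently for each example. For feature averaging, they draw a single set and apply it to every input. Recent theory suggests that little is lost by sharing. A small fixed set approximates the group average in operator norm (Tahmasebi & Weber, 2026a;b). For projection estimators, $k$ shared views divide the non-invariant part of the risk by $k$ (Tahmasebi et al., 2026).

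A flexible model, however, can adapt to the views on which it is trained. How much of the symmetrization gap do shared views recover for such a model? If they fall short, how much fresh randomness is needed to recover the rest?

We find that **at fixed accuracy, $k$ shared views are worth at most about $\log k$ independent ones, and a constant number of fresh bits per view is needed to close the difference**.

The obstruction is easy to describe. Let $S$ be the shared set, and let $B$ be a subset of the group of measure $1/(2k)$. Then $SB$ covers at most half of the group, so a classifier can be right on $SB$ and wrong on half of the orbit. A random translate of this classifier is right on all $k$ views of a given example with probability at least $1/(2k)$. Memorizing the example therefore costs only $\log(2k)$ nats.

### 1.1 Summary of Results

We define the *residual* $\eta_\beta$ of an averaging scheme as the smallest fraction of the symmetrization gap that must be kept in Catoni's bound, with all other constants unchanged. Table 1 lists its values.

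**Table 1.** Residuals with $k$ views and entropy at most $H$ per example.

| Group | Scheme | Residual | Result |
|---|---|---|---|
| any | any shared scheme | $<1$ iff there is a spectral gap | Theorem 5 |
| $SO(3)$ | best shared scheme | $\beta/(\log k+\log\log k+O_\beta(1))$ | Theorem 7 |
| $SO(3)$ | best scheme, $\beta\le1$ | $\asymp 1/k+\beta/(H+\log(2+\beta k))$ | Theorem 9 |
| $S_d$ | best scheme, $H\le k\le d!/2$ | $\asymp_\beta 1/(H+\log k)$ | Theorem 9 |
| $SO(2)$ | any scheme with $H<\infty$ | $1$ | Proposition 10 |

**An exact criterion** (Section 3) reduces the residual of any scheme to an inequality on one orbit. The same number controls feature averaging under Lipschitz losses.

**Shared views** (Section 4) save at most a logarithmic factor. This holds even if the views are chosen after the prior and the data.

**Fresh randomness** (Section 5) supplies the remainder. Walks on expanders attain the optimal trade-off between views and random bits.

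All proofs are in Appendix A.

## 2 Background

Let $\mathcal G$ be a compact metrizable group with Haar probability measure $\lambda$. Throughout, $U\sim\lambda$ is independent of everything else. A *problem* has three parts:

- a measurable action of $\mathcal G$ on a standard Borel space $\mathcal X$;
- a law for $(X,Y)\in\mathcal X\times\{0,1\}$ such that $(gX,Y)$ has the same law for every $g$;
- a standard Borel class $F$ of predictors, with $(f,x)\mapsto f(x)\in[0,1]$ jointly measurable.

The symmetrization of $f$ is $f^\circ(x)=\mathbb E f(Ux)$, regarded as an element of $L^2$ of the law of $X$. Logarithms are natural. We write $\asymp$ for equality up to absolute constant factors, and $\asymp_\beta$ if the factors may depend on $\beta$.

### 2.1 Modes of Averaging

For a probability measure $\mu$ on $\mathcal G$, put

$$f^\mu(x)=\int f(gx)\,\mu(dg),\qquad A_\mu h(u)=\int h(gu)\,\mu(dg).$$

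Let $\rho(\mu)$ be the norm of $A_\mu$ on the mean-zero functions in $L^2(\lambda)$. We say that $\mu$ has a **spectral gap** if $\rho(\mu)<1$.

A **scheme** is a law $M$ for a random $\mu$. It has **$k$ views** if $\mu$ is almost surely supported on at most $k$ points. Its **entropy** is the Shannon entropy of $M$, taken to be infinite if $M$ is not discrete. It is **shared** if $\mu$ is deterministic.

Each of $n$ i.i.d. examples receives an independent $\mu_i\sim M$. The risks are

$$\widehat R(f)=\frac1n\sum_{i=1}^n\ell\big(f^{\mu_i}(X_i),Y_i\big),\qquad R(f)=\mathbb E\,\widehat R(f).$$

Their averages over $f\sim Q$ are written $\widehat R(Q)$ and $R(Q)$.

Except in Theorem 4, the loss is $\ell(p,y)=|p-y|$, the 0-1 loss of a label drawn with bias $p$. It is affine in $p$, so $\widehat R$ is both the feature-averaged risk and the augmented risk. By invariance, $R(f)$ is the ordinary test error of both $f$ and $f^\circ$.

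**Earlier analyses.** Chen et al. (2020) treat augmentation as variance reduction. Bouyahia et al. (2026) give mutual information bounds for finitely many sampled augmentations. Tahmasebi & Weber (2026a;b) bound $\rho(\mu)$ for random shared sets in finite groups. Tahmasebi et al. (2026) obtain risk of order $r_{\rm inv}/n+r/(nk)$ from a random shared set, for projection estimators in an $r$-dimensional space with an $r_{\rm inv}$-dimensional invariant subspace. Our results cover arbitrary learners, and show that in this generality shared views can earn a factor of order $k$ only when $\beta=O(1/k)$.

**Samplers.** A scheme is an averaging sampler, in the sense of pseudorandomness, to which the data donate one uniform group element. Our entropy lower bounds adapt the covering argument that Canetti et al. (1995) used for samplers. Our construction combines expander neighborhoods with expander walks, both standard in that area (Gillman, 1998; Goldreich, 2011).

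### 2.2 PAC-Bayes Bounds

Write $\Psi_\beta(a)=1-a+ae^{-\beta}$. Posteriors $Q$ always have $\mathrm{KL}(Q\|P)<\infty$, and may depend on the examples and their views.

**Theorem 1** (Catoni, 2007). *Fix a prior $P$, $\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*

$$-\log\Psi_\beta(R(Q))\le\beta\widehat R(Q)+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}{n}.$$

Let $Q^\circ,P^\circ$ be the images of $Q,P$ under $f\mapsto f^\circ$, and put

$$K^\circ=\mathrm{KL}(Q^\circ\|P^\circ),\qquad \Delta=\mathrm{KL}(Q\|P)-K^\circ\ge0 .$$

The quantity $\Delta$ is the symmetrization gap. Exact averaging removes it from the bound (Lyle et al., 2020). Beck & Ochs (2026) extend this to non-compact groups and non-invariant data.

For sampled views $g_1,\dots,g_k$, Lyle et al. push $Q$ and $P$ forward under $f\mapsto k^{-1}\sum_jf(g_j\,\cdot)$. Their Proposition 8 states that the resulting KL is almost surely non-increasing in $k$. This fails for the group of order two. If $g_1\ne g_2$, the two-view average is exact, but every three-view average is invertible, so the whole gap returns. For connected groups the pushforward gains nothing.

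**Proposition 2.** *Let a connected compact Lie group act continuously on a compact metric space $\mathcal X$. For every $k$ and almost every $(g_1,\dots,g_k)$, the $k$-view average is injective on $C(\mathcal X)$. It therefore preserves all KL divergences.*

A different measure of the benefit is needed.

## 3 One Orbit Determines the Bound

Fix a scheme $M$ and $\beta>0$. Call $\eta\in(0,1]$ **valid** if, for every problem, prior, $n$ and $\delta$, with probability at least $1-\delta$ every $Q$ satisfies

$$-\log\Psi_\beta(R(Q))\le\beta\widehat R(Q)+\frac{K^\circ+\eta\Delta+\log(1/\delta)}{n}.\tag{1}$$

The value $1$ is valid, and increasing $\eta$ preserves validity. The **residual** $\eta_\beta(M)$ is the infimum of the valid values. Let $\eta^*_\beta(k,H)$ be the infimum of $\eta_\beta(M)$ over $k$-view schemes of entropy at most $H$.

### 3.1 An Exact Criterion

A *profile of mean $a$* is a jointly measurable random function $h:\mathcal G\to[0,1]$, defined on a standard probability space, with $\int h\,d\lambda=a$ almost surely. It describes how a prior spreads a fixed amount of error over an orbit.

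**Theorem 3.** *Let $\eta\in(0,1]$ and $s=\beta/\eta$. Then $\eta$ is valid if and only if, for every $a\in[0,1]$ and every profile of mean $a$,*

$$\mathbb E_{\mu,U}\Big[\big(\mathbb E_h\,e^{-sA_\mu h(U)}\big)^{\eta}\Big]\le\Psi_\beta(a).\tag{2}$$

*It suffices that every deterministic $h:\mathcal G\to[0,1]$, with $a=\int h\,d\lambda$ and $W=A_\mu h(U)$, satisfies*

$$\big(\mathbb E\,e^{-sW}\big)^{\eta}\le\Psi_\beta(a).\tag{3}$$

*For shared schemes, (3) is also necessary.*

Condition (3) is a form of hypercontractivity, whose connection with KL contraction goes back to Ahlswede & Gács (1976). The proof changes measure at two levels, as in PAC-Bayes bounds for lifelong learning (Pentina & Lampert, 2014).

Independent views serve as our benchmark. For $k$ of them, $\mathbb Ee^{-k\beta W}=(\mathbb Ee^{-\beta h(U)})^k\le\Psi_\beta(a)^k$, so the expected value $1/k$ is valid. Our subject is what happens when the views are not independent.

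### 3.2 Lipschitz Losses

**Theorem 4.** *Let $\eta$ be valid for $(M,\beta)$. Let $\ell:[0,1]\times\{0,1\}\to[0,1]$ be 1-Lipschitz in its first argument. With probability at least $1-\delta$, every $Q$ satisfies*

$$R(Q)\le\widehat R(Q)+\frac{5\beta}{16}+\frac{2\big(K^\circ+\eta\Delta+\log(1/\delta)\big)}{\beta n}.$$

No convexity is needed. The theorem also interprets $\beta$ as the target accuracy. To certify a generalization error of $\varepsilon$, take $\beta=\varepsilon$. The gap then contributes $O(\eta\Delta/\varepsilon^2)$ to the sample size.

## 4 Shared Views Buy Only a Logarithm

### 4.1 When Shared Views Help

**Theorem 5.** *For every $\beta>0$, a shared scheme $\mu$ has residual less than $1$ if and only if $\rho(\mu)<1$.*

A spectral gap is thus necessary for any saving. The size of the saving, however, is much smaller than the variance reduction $\rho(\mu)^2$ suggests.

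### 4.2 How Much They Help

Define

$$\varphi(s)=\frac{e^s-1-s}{s},\qquad\gamma_\beta=\frac{e^{-\beta}-1+\beta}{\beta}.$$

The function $\varphi$ is an increasing bijection of $(0,\infty)$. We state the lower bounds for general entropy, for use in Section 5.

**Theorem 6.** *Let $\eta$ be valid for a $k$-view scheme of entropy at most $H$.*

*(a) If $\mathcal G$ is infinite, then $\varphi(\beta/\eta)\le ke^H\varphi(\beta)$.*

*(b) If $\mathcal G$ is infinite, then $\eta\ge1/k$.*

*(c) If $\mathcal G$ is finite and $|\mathcal G|\ge2k$, then $\eta\ge-\log\Psi_\beta(\tfrac12)\big/(H+\log4k)$.*

For shared views, these bounds are attained by good expanders.

**Theorem 7.** *A shared scheme $\mu$ with $\rho(\mu)>0$ has residual at most $\beta/\varphi^{-1}(\gamma_\beta/\rho(\mu)^2)$. Moreover:*

*(a) For $\mathcal G=SO(3)$ and fixed $\beta$, as $k\to\infty$,*

$$\eta^*_\beta(k,0)=\frac{\beta}{\log k+\log\log k+O_\beta(1)}.$$

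*(b) For every finite $\mathcal G$ and every $k\ge2$ with $\log^2|\mathcal G|\le k\le|\mathcal G|/2$, we have $\eta_\beta^*(k,0)\asymp_\beta1/\log k$.*

### 4.3 Choosing the Views Later Does Not Help

The definition of validity lets the prior depend on the scheme. One might hope to escape by sampling the shared views after the prior is fixed, as Lyle et al. do. A single prior rules this out.

**Proposition 8.** *Let $\mathcal G$ be infinite, and let $\eta\in(0,1]$ satisfy $\varphi(\beta/\eta)>k\varphi(\beta)$. For all $\delta,\varepsilon\in(0,1)$ there are a problem, a prior and an $n$ with the following property. With probability at least $1-\varepsilon$, for every shared $k$-view scheme, some posterior violates (1).*

## 5 Fresh Randomness Buys the Rest

**Theorem 9.** *(a) For $\mathcal G=SO(3)$, uniformly in $0<\beta\le1$, $k\ge1$ and $0\le H\le\infty$,*

$$\eta^*_\beta(k,H)\asymp\frac1k+\frac{\beta}{H+\log(2+\beta k)}.$$

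*The lower bound holds for every infinite $\mathcal G$.*

*(b) For $\mathcal G=S_d$ and any $\beta>0$, uniformly in $d$, $2\le k\le d!/2$ and $0\le H\le k$,*

$$\eta_\beta^*(k,H)\asymp_\beta\frac1{H+\log k}.$$

The optimal schemes have a simple form. Each example takes a random walk through $t$ poses, with steps drawn from a fixed set of bounded size. A fixed expanding set of at most $k/t$ views is then applied at each pose. Taking $t=1$ gives a shared scheme.

Part (a) has three regimes.

- If $\beta k\le1$, shared views are already optimal up to constants.
- If $\beta k$ is large and $H\le\log(\beta k)$, the saving grows only logarithmically with $k$.
- Beyond that, the saving grows linearly with $H$, until it saturates at $H\asymp\beta k$.

At fixed accuracy, reaching a small residual $\eta$ therefore takes $e^{\Theta(1/\eta)}$ shared views. With $\Theta(1/\eta)$ fresh bits per example, it takes $\Theta(1/\eta)$ views.

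## 6 Example: Planar Rotations

Identify $SO(2)$ with $\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance to the nearest integer. Let $X=(z,\theta)$ be uniform on $\{1,\dots,N\}\times\mathbb R/\mathbb Z$, and let $Y=0$. Put the uniform prior on the classifiers

$$f(z,\theta)=\mathbf 1\big[\cos2\pi(m\theta-b_z/4)<0\big],\qquad 1\le m\le8^k,\quad b\in\{0,1,2,3\}^N.$$

Each has $f^\circ\equiv\frac12$. Every posterior therefore has $K^\circ=0$ and test error $\frac12$.

Let $g_1,\dots,g_k$ be any shared rotations. Dirichlet's approximation theorem gives $m\le8^k$ with $\|mg_j\|\le\frac18$ for all $j$. If $N\gg n^2$, the training values $z_i$ are distinct with high probability. We can then choose each $b_{z_i}$ so that $\|m\theta_i-b_{z_i}/4\|\le\frac18$.

Conditioning the prior on these choices gives a posterior that is right on all $nk$ augmented points, with

$$\mathrm{KL}(Q\|P)=k\log8+n\log4 .$$

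With independent views, (1) shows that zero training error costs $\Omega(nk)$ nats. Sharing has reduced a product to a sum. In the worst case, a finite amount of randomness does not repair this.

**Proposition 10.** *For $\mathcal G=SO(2)$, we have $\eta^*_\beta(k,H)=1$ for all $\beta>0$, all $k$ and all $H<\infty$.*

## 7 Practical Implications and Conclusions

**Draw views separately for each example.** At fixed accuracy on $SO(3)$ or $S_d$, and until the saving saturates, a constant number of extra random bits is worth as much as doubling the number of views. Random bits cost far less than forward passes.

**Randomize the views relative to one another.** Applying one uniformly random transformation and then a fixed set of views makes the average unbiased. It leaves the residual unchanged, because the random transformation is absorbed into $U$ in (2).

**Do not infer generalization from spectral accuracy alone.** On $SO(3)$, a shared set can have $\rho(\mu)^2\asymp1/k$ and still leave a fraction of order $1/\log k$ of the gap.

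Our lower bounds are worst-case over problems and priors. They limit what can be certified from $K^\circ$ and $\Delta$, and do not predict the behavior of a particular optimizer. We have not determined the leading constant when $H$ is large, and computing $K^\circ$ for deep networks remains difficult.

## A Proofs

Besides textbook inequalities, we use four published results. Here $C\ge1$ and $D\ge3$ are absolute constants.

- **(F1)** For every prime $p\equiv1\pmod4$, some $p+1$ rotations in $SO(3)$ have uniform measure $\nu$ with $\rho(\nu)\le2\sqrt p/(p+1)$ (Lubotzky et al., 1986–87). Their bound on the sphere transfers to the group, since every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$. Consecutive such primes have bounded ratios. Hence for each $k$, some measure on at most $k$ points has $\rho^2\le C/k$.
- **(F2)** For each $k$, every finite group carries a measure on at most $k$ points with $\rho^2\le C\log|\mathcal G|/k$ (Alon & Roichman, 1994; Landau & Russell, 2004).
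- **(F3)** The groups $S_d$ have generating sets of bounded size whose Cayley graphs are uniform expanders (Kassabov, 2007). A fixed power of the lazy walk thus gives a measure on at most $D$ points with $\rho\le\frac14$.
- **(F4)** Let $T$ be a Markov operator reversible for $\lambda$. Let $\kappa$ be the infimum of $\langle\mathbf 1_{B^c},T\mathbf 1_B\rangle/(\lambda(B)\lambda(B^c))$ over sets with $0<\lambda(B)<1$. Then the spectrum of $T$ on mean-zero functions is bounded above by $1-\kappa^2/8$ (Lawler & Sokal, 1988).

### A.1 Proof of Proposition 2

For an irreducible unitary representation $\tau$, the function $\det\sum_j\tau(g_j)$ is real-analytic on the connected manifold $\mathcal G^k$. It is nonzero at $(e,\dots,e)$, so its zero set is null. There are countably many $\tau$, so almost surely all these matrices are invertible.

Suppose the average of $f$ vanishes. Fix $x$ and put $h(g)=f(gx)$. Then $\sum_jh(g_jg)=0$ for all $g$. The Fourier coefficients $\hat h(\tau)=\int h\,\tau^*d\lambda$ therefore satisfy $\hat h(\tau)\sum_j\tau(g_j)=0$. By the Peter–Weyl theorem $h=0$, so $f(x)=0$.

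An injective Borel map between standard Borel spaces has a Borel inverse on its image. Data processing in both directions shows that it preserves KL. ∎

### A.2 Proof of Theorem 3

Disintegrate $P=\int P_v\,P^\circ(dv)$ along $f\mapsto f^\circ$, and likewise $Q$. For a bounded function $Z$ on $F$, put

$$\Gamma_v(Z)=\eta\log\mathbb E_{f\sim P_v}e^{Z(f)/\eta}=\log\|e^Z\|_{L^{1/\eta}(P_v)}.$$

The chain rule gives $\Delta=\int\mathrm{KL}(Q_v\|P_v)\,Q^\circ(dv)$. Applying the Donsker–Varadhan inequality within each fiber, and then across fibers, yields

$$\mathbb E_QZ-K^\circ-\eta\Delta\le\log\int e^{\Gamma_v(Z)}P^\circ(dv).\tag{4}$$

**Lemma 11.** *Let $\omega_1,\dots,\omega_n$ be i.i.d., and let $B(f,\omega)$ be positive and bounded. Suppose $\mathbb E\|B(\cdot,\omega_1)\|_{L^p(\pi)}\le c$ for every probability measure $\pi\ll P_v$. Then $\mathbb E\|\prod_iB(\cdot,\omega_i)\|_{L^p(P_v)}\le c^n$.*

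*Proof.* Let $\pi$ have density proportional to $\prod_{i<n}B(\cdot,\omega_i)^p$ with respect to $P_v$. Then

$$\Big\|\prod_{i\le n}B(\cdot,\omega_i)\Big\|_{L^p(P_v)}=\Big\|\prod_{i<n}B(\cdot,\omega_i)\Big\|_{L^p(P_v)}\,\|B(\cdot,\omega_n)\|_{L^p(\pi)}.$$

Since $\pi$ does not depend on $\omega_n$, we may integrate out $\omega_n$ and use induction. ∎

**Sufficiency.** For almost every $v$, the measure $P_v$ is concentrated on $\{f:f^\circ=v\}$. Fix such a $v$, represented by an invariant function. On this fiber $R(f)$ is the constant $R_v=\mathbb E\,\ell(v(X),Y)$.

Let $\pi\ll P_v$. Replace $X$ by $UX$, which preserves the law of the data, and condition on $(X,Y)$. By Fubini's theorem, for almost every $(X,Y)$ the function $h(g)=\ell(f(gX),Y)$, with $f\sim\pi$, is a profile of mean $\ell(v(X),Y)$. Also $\ell(f^\mu(UX),Y)=A_\mu h(U)$. Since $\Psi_\beta$ is affine, (2) gives

$$\mathbb E\big\|e^{-\beta\ell(f^\mu(X),Y)}\big\|_{L^{1/\eta}(\pi)}\le\Psi_\beta(R_v).$$

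Take $Z(f)=-n\log\Psi_\beta(R(f))-n\beta\widehat R(f)$. Lemma 11 shows that $\mathbb Ee^{\Gamma_v(Z)}\le1$. By Markov's inequality, the right side of (4) is at most $\log(1/\delta)$ with probability at least $1-\delta$. Convexity of $-\log\Psi_\beta$ gives (1).

**Necessity.** Fix a profile of mean $a$. Let $X=(z,u)$ be uniform on $\{1,\dots,N\}\times\mathcal G$, with $g(z,u)=(z,gu)$, and let $Y=0$. Under the prior, let $f(z,\cdot)$, for $z\le N$, be independent copies of the profile. Then $f^\circ\equiv a$, so $K^\circ=0$ and $R(Q)=a$ for every $Q$.

Write $X_i=(z_i,U_i)$ and

$$\xi_i=\eta\log\mathbb E_he^{-sA_{\mu_i}h(U_i)}-\log\Psi_\beta(a).$$

These variables are bounded and i.i.d., and their law does not depend on $N$. If the $z_i$ are distinct, the posterior $dQ\propto e^{-sn\widehat R}\,dP$ satisfies

$$-n\log\Psi_\beta(a)-n\beta\widehat R(Q)-\eta\,\mathrm{KL}(Q\|P)=\sum_i\xi_i.\tag{5}$$

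Suppose $\eta$ is valid. Letting $N\to\infty$ gives $\Pr(\sum_{i\le n}\xi_i>t)\le e^{-t}$ for all $n$ and $t>0$. Integrating this tail bound gives $(\mathbb Ee^{\theta\xi_1})^n\le1/(1-\theta)$ for $0<\theta<1$. Letting $n\to\infty$ and then $\theta\to1$ yields $\mathbb Ee^{\xi_1}\le1$, which is (2).

**Condition (3).** It implies (2) by concavity of $t\mapsto t^\eta$ and Fubini's theorem. For a shared scheme, (2) applied to the profile $g\mapsto h(gV)$, with $V\sim\lambda$, is exactly (3). ∎

### A.3 Proof of Theorem 4

Apply (4) with $Z=\frac{\beta n}2(R-\widehat R)$. The functional $\Gamma_v$ is convex and 1-Lipschitz in the supremum norm. Changing one example and its views changes $\Gamma_v(Z)$ by at most $\beta/2$. The bounded differences inequality therefore gives

$$\log\mathbb Ee^{\Gamma_v(Z)}\le\mathbb E\Gamma_v(Z)+n\beta^2/32 .$$

Put $p_i(f)=f^{\mu_i}(X_i)$ and $\ell_i(f)=\ell(p_i(f),Y_i)$. Let $\epsilon_i$ be independent uniform signs. Symmetrization with a ghost sample uses only convexity, and gives

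$$\mathbb E\Gamma_v(Z)\le\mathbb E\Gamma_v\Big(\beta\sum_i\epsilon_i\ell_i\Big).$$

We next use a smooth version of the contraction principle (Ledoux & Talagrand, 1991). For bounded $Z_0$ and $w$, and independent $f,f'\sim P_v$,

$$\Gamma_v(Z_0+\beta w)+\Gamma_v(Z_0-\beta w)=\eta\log\mathbb E\Big[e^{(Z_0(f)+Z_0(f'))/\eta}\cosh\Big(\frac\beta\eta\big(w(f)-w(f')\big)\Big)\Big].$$

The right side is monotone in $|w(f)-w(f')|$. We may thus replace each $\ell_i$ in turn by $p_i-v(X_i)$ without decreasing the expectation.

Let $\pi\ll P_v$. Apply (2) to the profile $f(gX)$ when $\epsilon_i=-1$, and to $1-f(gX)$ when $\epsilon_i=1$. Hoeffding's lemma gives $e^{\beta a}\Psi_\beta(a)\le e^{\beta^2/8}$, and so

$$\mathbb E\big\|e^{\beta\epsilon_i(p_i-v(X_i))}\big\|_{L^{1/\eta}(\pi)}\le e^{\beta^2/8}.$$

Jensen's inequality and Lemma 11 now give $\mathbb E\Gamma_v(Z)\le n\beta^2/8$. Hence $\mathbb Ee^{\Gamma_v(Z)}\le e^{5n\beta^2/32}$. Apply Markov's inequality in (4) and divide by $\beta n/2$. ∎

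### A.4 Elementary Estimates

We have $1+\varphi(s)=\int_0^1e^{sr}dr\in[e^{s/2},e^s]$, so

$$\log(1+x)\le\varphi^{-1}(x)\le2\log(1+x).\tag{6}$$

Since $\varphi(s)\sim e^s/s$, also $\varphi^{-1}(x)=\log x+\log\log x+O(1)$ as $x\to\infty$. For $\beta\le1$, the Taylor series give $\varphi(\beta)\le\beta$ and $\gamma_\beta\ge\beta/3$.

Put $\psi(t)=\log\Psi_t(a)+ta$. Then $\psi(0)=\psi'(0)=0$, and for $t\ge0$,

$$\psi''(t)=\frac{a(1-a)e^{-t}}{\Psi_t(a)^2}\in\big[a(1-a)e^{-t},\ a(1-a)e^{t}\big].\tag{7}$$

**Lemma 12.** *Let $s>0$. Suppose that $\log\mathbb Ee^{-s(W-a)}\le\gamma_\beta\,s\,a(1-a)$ for every $h$ as in (3). Then $\eta_\beta(M)\le\beta/s$.*

*Proof.* We may assume $s\ge\beta$. Integrating (7) twice gives $\psi(\beta)\ge\beta\gamma_\beta\,a(1-a)$. Hence

$$\frac\beta s\log\mathbb Ee^{-sW}\le-\beta a+\psi(\beta)=\log\Psi_\beta(a),$$

which is (3). ∎

### A.5 Proof of Theorem 5

Let $\beta<s\le2\beta$. Since $(\psi(t)/t)'=t^{-2}\int_0^tr\psi''(r)\,dr$, (7) gives

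$$s^{-1}\log\Psi_s(a)-\beta^{-1}\log\Psi_\beta(a)\asymp_\beta(s-\beta)\,a(1-a).\tag{8}$$

On $[0,1]$, the second derivative of $w\mapsto e^{-sw}$ lies in $[s^2e^{-s},s^2]$. Its distance below its chord is therefore $\Psi_s(w)-e^{-sw}\asymp_\beta w(1-w)$. Both $\Psi_s(a)=\mathbb E\Psi_s(W)$ and $\mathbb Ee^{-sW}$ lie in $[e^{-s},1]$, so

$$s^{-1}\log\Psi_s(a)-s^{-1}\log\mathbb Ee^{-sW}\asymp_\beta\mathbb E[W(1-W)].\tag{9}$$

Condition (3) says that the left side of (9) is at least the left side of (8).

Write $\rho=\rho(\mu)$. Since $\operatorname{Var}W\le\rho^2\operatorname{Var}h(U)\le\rho^2a(1-a)$, we have

$$\mathbb E[W(1-W)]\ge(1-\rho^2)\,a(1-a).$$

If $\rho<1$, then (3) holds for all $h$ once $s$ is close enough to $\beta$.

If $\rho=1$, apply (F4) to $T=A_\mu^*A_\mu$ to get $\kappa=0$. For $h=\mathbf 1_B$ we have $\langle\mathbf 1_{B^c},T\mathbf 1_B\rangle=\mathbb E[W(1-W)]$. So the ratio $\mathbb E[W(1-W)]/(a(1-a))$ can be made arbitrarily small, and (3) fails for every $s\in(\beta,2\beta]$. By monotonicity, no $\eta<1$ is valid. ∎

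### A.6 Proof of Theorem 6

Put $s=\beta/\eta$. In (a) and (c) we may assume $H<\infty$, so that $M$ is discrete. Haar measure on an infinite compact group has no atoms.

**(a)** Choose $B$ of measure $b<1/k$. For each atom $\mu'$ of $M$, choose a set $E_{\mu'}\supseteq(\operatorname{supp}\mu')B$ of measure exactly $kb$. With independent $\mu'\sim M$ and $V\sim\lambda$, the function

$$h(g)=1-\mathbf 1_{E_{\mu'}}(gV)$$

is a profile of mean $1-kb$.

Fix $(\mu,U)$ and put $T=1-A_\mu h(U)$. Then $\mathbb E_hT=kb$. Moreover $T=1$ whenever $\mu'=\mu$ and $UV\in B$, an event of probability $M(\mu)b$. Since $e^{sT}\ge1+sT+s\varphi(s)\mathbf 1[T=1]$, multiplying (2) by $e^\beta$ gives

$$\mathbb E_\mu\Big[\big(1+bs\,(k+M(\mu)\varphi(s))\big)^\eta\Big]\le1+kb\beta\,(1+\varphi(\beta)).$$

Comparing first-order terms as $b\to0$ yields $\varphi(s)\,\mathbb E_\mu M(\mu)\le k\varphi(\beta)$. By Jensen's inequality, $\mathbb E_\mu M(\mu)\ge e^{-H}$.

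**(b)** Identify $(\mathcal G,\lambda)$ with $[0,1)$ and Lebesgue measure by a Borel isomorphism. Let $h$ be the indicator of a uniformly random half of the $2^m$ dyadic intervals. For fixed $(\mu,U)$, the values of $h$ on $(\operatorname{supp}\mu)U$ converge in law to independent fair bits as $m\to\infty$.

Let $w_1,\dots,w_k$ be the weights of $\mu$, padded with zeros, and put $\Lambda(t)=\log\Psi_t(\frac12)$. By convexity of $\Lambda$,

$$\lim_{m\to\infty}\log\mathbb E_he^{-sA_\mu h(U)}=\sum_j\Lambda(sw_j)\ge k\Lambda(s/k).$$

Bounded convergence in (2) gives $\Lambda(s/k)/(s/k)\le\Lambda(\beta)/\beta$. The function $\Lambda(t)/t$ is strictly increasing, so $s/k\le\beta$.

**(c)** Choose $B$ with $1/(4k)\le\lambda(B)\le1/(2k)$. With $\mu'$ and $V$ as in (a), let

$$h(g)=c_{\mu'}\,\mathbf 1\big[gV\notin(\operatorname{supp}\mu')B\big],$$

where $c_{\mu'}\le1$ is chosen to make the mean $\frac12$. For fixed $(\mu,U)$, we have $A_\mu h(U)=0$ with probability at least $M(\mu)/(4k)$. By (2) and Jensen's inequality,

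$$\Psi_\beta(\tfrac12)\ge\mathbb E_\mu\big[(M(\mu)/4k)^\eta\big]\ge e^{-\eta(H+\log4k)}.\qquad∎$$

### A.7 Proof of Theorem 7

For $y\le1$ we have $e^{sy}\le1+sy+s\varphi(s)y^2$, as in Bennett's inequality. Taking $y=a-W$ gives

$$\log\mathbb Ee^{-s(W-a)}\le s\varphi(s)\,\rho(\mu)^2\,a(1-a).$$

So Lemma 12 applies whenever $\varphi(s)\rho(\mu)^2\le\gamma_\beta$. This proves the first claim.

On $SO(3)$, (F1) and Theorem 6(a) now give

$$\varphi^{-1}(\gamma_\beta k/C)\le\frac{\beta}{\eta_\beta^*(k,0)}\le\varphi^{-1}(k\varphi(\beta)).\tag{10}$$

Both ends equal $\log k+\log\log k+O_\beta(1)$, which proves (a).

In (b), (F2) supplies $\mu$ with $\rho(\mu)^2\le C/\sqrt k$. The upper bound follows from (6), and the lower bound is Theorem 6(c). ∎

### A.8 Proof of Proposition 8

Put $s=\beta/\eta$. By Theorems 6(a) and 3, for every $\mu$ on at most $k$ points, some $h$ makes

$$\eta\log\mathbb Ee^{-sA_\mu h(U)}-\log\Psi_\beta\Big(\int h\,d\lambda\Big)$$

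positive. Translation is continuous in $L^1(\lambda)$, so for fixed $h$ this expression is continuous in the points and weights of $\mu$. These range over a compact set. Hence there are $h_1,\dots,h_J$ and $c>0$ such that, for each $\mu$, some $h_j$ makes the expression at least $c$.

Use the data from the necessity proof in Appendix A.2. Under the prior, draw $j$ uniformly and set $f(z,g)=h_j(gV_z)$, with independent $V_z\sim\lambda$. Let $P_j$ be the prior conditioned on $j$.

Given $\mu$, choose a suitable $j$ and let $dQ\propto e^{-sn\widehat R}\,dP_j$. Since $j$ determines $f^\circ$, we have $K^\circ\le\log J$. Therefore

$$K^\circ+\eta\Delta=(1-\eta)K^\circ+\eta\,\mathrm{KL}(Q\|P)\le\log J+\eta\,\mathrm{KL}(Q\|P_j).$$

By (5), the bound (1) fails whenever the $z_i$ are distinct and $nc>\log(J/\delta)$. Neither condition involves $\mu$. Choose such an $n$, and take $N\ge n^2/\varepsilon$. ∎

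### A.9 Proof of Theorem 9

We need a Bernstein inequality for Markov chains of the type proved by Lezaud (1998). We include a short operator proof, in the spirit of León & Perron (2004), that covers our state spaces.

**Lemma 13.** *Let $(U_j)$ be the stationary chain with marginal $\lambda$ and transition operator $A=A_{\nu_0}$, where $\rho(\nu_0)\le\frac14$. Let $|w|\le1$ have mean zero and variance $\sigma^2$. For $|\theta|\le\frac12$,*

$$\log\mathbb E\exp\Big(\theta\sum_{j\le t}w(U_j)\Big)\le3t\theta^2\sigma^2 .$$

*Proof.* Let $\Pi$ be the projection onto constants. Put $L=\Pi+\frac12(I-\Pi)$ and $T=\Pi+4(A-\Pi)$. Then $A=LTL$, $\|T\|\le1$ and $L1=1$.

Let $E$ denote multiplication by $e^{\theta w}$. The expectation equals $\langle1,E(AE)^{t-1}1\rangle$, which is at most $\|LEL\|^t$.

The operator $LEL$ is positive and self-adjoint. Take a unit vector $x+y$, with $x$ constant and $y$ of mean zero. Then

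$$\begin{aligned}\langle x+y,LEL(x+y)\rangle&=x^2\!\int e^{\theta w}d\lambda+x\langle e^{\theta w}-1,y\rangle+\tfrac14\langle y,Ey\rangle\\&\le x^2(1+\theta^2\sigma^2)+\sqrt e\,|\theta|\sigma\,|x|\,\|y\|+\tfrac12\|y\|^2\\&\le x^2\big(1+(1+\tfrac e2)\theta^2\sigma^2\big)+\|y\|^2\\&\le1+3\theta^2\sigma^2.\qquad∎\end{aligned}$$

**The walk scheme.** Let $\nu_0$ be supported on at most $D$ points, with $\rho(\nu_0)\le\frac14$. Such a measure exists on $S_d$ by (F3). It exists on $SO(3)$ by (F1) with $p=73$, after increasing $D$ if needed. Put

$$t=\min\{k,\ 1+\lfloor H/\log D\rfloor\},$$

and let $\nu$ be supported on at most $k/t$ points.

Set $V_1=e$ and $V_{j+1}=\zeta_jV_j$, with independent $\zeta_j\sim\nu_0$. Given this walk, let $\mu$ be the law of $gV_j$, where $g\sim\nu$ and $j$ is uniform on $\{1,\dots,t\}$. The scheme has $k$ views and entropy at most $(t-1)\log D\le H$.

With $w=A_\nu h-a$, we have $W-a=t^{-1}\sum_jw(V_jU)$. The variance of $w$ is at most $\rho(\nu)^2a(1-a)$. For $s\le t/2$, Lemma 13 with $\theta=-s/t$ gives

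$$\log\mathbb Ee^{-s(W-a)}\le3s^2\rho(\nu)^2\,a(1-a)/t .$$

By Lemma 12,

$$\eta_\beta^*(k,H)\le\max\Big\{\frac{2\beta}t,\ \frac{3\beta\rho(\nu)^2}{\gamma_\beta\,t}\Big\}.\tag{11}$$

**Part (a), lower bound.** Theorem 6(b) gives $\eta\ge1/k$. Theorem 6(a), together with (6) and $\varphi(\beta)\le\beta$, gives

$$\beta/\eta\le2\log(1+\beta ke^H)\le2\big(H+\log(2+\beta k)\big).$$

**Part (a), upper bound.** By (F1), we can take $\rho(\nu)^2\le2Ct/k$. Then (11) and $\gamma_\beta\ge\beta/3$ give

$$\eta_\beta^*(k,H)\le\max\{2\beta/t,\ 18C/k\}=O(1/k+\beta/H).$$

Shared views give, by (10) and (6),

$$\eta_\beta^*(k,H)\le\frac{\beta}{\log(1+\beta k/(3C))}=O\Big(\frac1k+\frac{\beta}{\log(2+\beta k)}\Big),$$

as one sees by treating $\beta k\le1$ and $\beta k>1$ separately. The smaller of these two bounds has the claimed order.

**Part (b).** The lower bound is Theorem 6(c). For the upper bound, take $\nu=\delta_e$ in (11). Since $H\le k$, we have $t\ge H/\log D$, so the residual is $O_\beta(1/H)$.

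Alternatively, share the convolution power $\nu_0^{*m}$, where $m=\lfloor\log k/\log D\rfloor$. It has at most $k$ points and $\rho\le4^{-m}$. By Appendix A.7 and (6), its residual is $O_\beta(1/\log k)$. The smaller of these two bounds is $O_\beta(1/(H+\log k))$. ∎

### A.10 Proof of Proposition 10

A $k$-view scheme of finite entropy uses only countably many rotations $g_1,g_2,\dots$. By Dirichlet's theorem, there are integers $m_r\ge1$ with $\|m_rg_j\|\le1/r$ for all $j\le r$.

Put $h_r(\theta)=\mathbf 1[\cos2\pi m_r\theta<0]$. The $L^1$ distance between $h_r(\cdot+g)$ and $h_r$ is $2\|m_rg\|$. Hence $A_\mu h_r-h_r\to0$ in $L^1$ for every atom $\mu$ of $M$.

Apply (2) to the profile $h_r(\cdot+V)$ with $V\sim\lambda$, which has mean $\frac12$. By bounded convergence, the left side tends to $\Psi_{\beta/\eta}(\frac12)^\eta$. For $\eta<1$, strict convexity of $t\mapsto t^{1/\eta}$ shows that this exceeds $\Psi_\beta(\frac12)$. So no $\eta<1$ is valid. ∎
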